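\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logit}{logit}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Recalibration Under Non-Uniform Random Swings\\ as an Empirical Bayes Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The ``logit shift'' adjusts individual-level predictions so that they match an observed vote total. It approximates the Bayesian posterior when all voters in a precinct swing together, but it can be far from the posterior when groups swing differently. We show that the correct update can then be learned from the totals, without observing any individual vote. We assume that each precinct draws its support probabilities from an unknown distribution, independently of who votes there, and that the numbers of voters of each type follow a mixture of independent Poisson or negative binomial counts. Our main inequality shows that any such model that fits the distribution of the totals also reproduces the individual-level posterior, in mean absolute error. The bound is linear up to logarithmic factors, and its constants depend neither on the swing distribution nor on the number of voter types. It yields the minimax rate of recalibration. Consider $J$ precincts of mean size $N$, unmixed counts with variance-to-mean ratio $N/\nu$ for some $1\le\nu\le N$, and an arbitrary distribution over a known class of support functions with log covering number $K$ and values in $[0.1,0.9]$. A one-pass algorithm attains error $\min\{1,(K(\sqrt N+\nu)/J)^{1/4}\}$ up to logarithmic factors. For large $N$ and $K\gtrsim\log(NJ)$, no procedure improves on this rate in the worst case over such classes.
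\end{abstract}

\section{Problem Description}

Suppose an analyst holds a score $p(x)\in(0,1)$ for the chance that a voter with characteristics $x$ supports the Democrat. A precinct with voters $x_1,\dots,x_n$ then reports $D$ Democratic votes. The usual way to revise the scores is the logit shift \citep[e.g.][]{ghitza2013},
\begin{equation}\label{eq:shift}
\tilde p_i=f_\alpha(x_i),\qquad f_\alpha(x)=\frac{1}{1+\frac{1-p(x)}{p(x)}\,\alpha},
\end{equation}
with $\alpha$ chosen so that $\sum_i\tilde p_i=D$. \citet{ro2021} and \citet{rmo2023} justify this rule as an approximation to $p_i^\star$, the conditional probability of a Democratic vote given $D$ when votes are independent with probabilities $p(x_i)$. Related approximations go back to \citet{hajek1964}.

Those authors also identify what the rule cannot do. When one group moves and the others stay put, as in their example of Hispanic voters in 2020, both $\tilde p_i$ and $p_i^\star$ spread the movement over everyone. Better scores do not remove the difficulty. Take two groups of similar size, one with support $1/2$ everywhere and one whose support varies symmetrically about $1/2$ from precinct to precinct. The scores $p\equiv1/2$ are exactly right, and the logit shift returns $D/n$ for every voter. In a large precinct, however, nearly all of the swing belongs to the second group. The correct update depends on the whole joint distribution of group swings, and the secret ballot hides every draw from that distribution. \citet{ro2021} close by suggesting ecological inference as a way to recover this structure. We ask whether the correct update can be learned from totals with no assumption on the shape of the swing distribution, and how many precincts this takes.

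Several literatures bear on the question. Ecological regression \citep{goodman1953} estimates group means. \citet{mk2025} give a semiparametric theory for these means, with precinct-level intervals under further assumptions. Precinct-level posteriors are usually computed from a parametric family \citep{king1997} or a Dirichlet process mixture \citep{imai2008}. Poisson-Binomial regression \citep{rosenman2019} and learning from label proportions \citep[e.g.][]{busa2025} fit one support function shared by all precincts. The closest work is that of \citet{gaillac2024} on linear random coefficient models, which include the large-precinct limit of our model with a fixed number of groups. For continuous regressors, he expresses the posterior means of the coefficients through the observable distribution and constructs a rate-optimal estimator; see also \citet{hm2007}. Such formulas descend from \citet{robbins1956}. In the normal means problem, \citet{jz2009} bound the error of a posterior mean by the error in the fitted marginal density, and we follow that strategy.

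We proceed in three steps. First, we write the posterior as a function of the distribution of totals. This elementary identity is a discrete counterpart of the formulas just cited. Second, we prove that the identity is stable, uniformly over all swing distributions and all numbers of voter types, when precinct composition follows the count model of Section~\ref{sec:prelim} and is independent of the swings. Third, we derive upper and lower bounds on the error of a learned update. For the basic form of the count model, and support probabilities bounded away from $0$ and $1$, the worst-case bounds match up to logarithms in the number of precincts, their size, their segregation, and the complexity of the swings. The second and third steps are, to our knowledge, new.

\section{Recalibration as an empirical Bayes update}

Let $\cX$ be a finite set of voter types. It may be as large as the set of all possible records in a voter file, and a type may include a score and precinct-level covariates. A precinct's \emph{roster} is the vector of counts $X=(n_x)_{x\in\cX}$. We write $n=\sum_xn_x$, list the voters' types as $x_1,\dots,x_n$, and write $X_{-i}$ for the roster without voter $i$.

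Each precinct has an unobserved \emph{support function} $f:\cX\to[0,1]$, drawn from an unknown distribution $G$ independently of $X$. Given $(f,X)$, the votes $W_i$ are independent Bernoulli variables with means $f(x_i)$. The analyst sees $X$ and $D=\sum_iW_i$. Since $f$ is shared, votes within a precinct may be strongly dependent. For integers $d$, define
\begin{gather*}
P_G(d\mid X)=\p(D=d\mid X),\qquad T_G(d\mid X)=\p(D\ge d\mid X),\\
A_{G,i}(d\mid X)=\p(W_i=1,\,D=d\mid X).
\end{gather*}
We use the subscript $f$ when $G$ is a point mass at $f$, so that $P_f$ is Poisson-Binomial. The update we want is
\[
p_i^G=\p(W_i=1\mid X,D)=\frac{A_{G,i}(D\mid X)}{P_G(D\mid X)},
\]
which we set to $0$ when the denominator vanishes.

\begin{theorem}\label{thm:identity}
For all $G$, $X$, $i$ and $d$, we have $A_{G,i}(d\mid X)=T_G(d\mid X)-T_G(d\mid X_{-i})$. Hence, almost surely,
\begin{equation}\label{eq:robbins}
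p_i^G=\frac{T_G(D\mid X)-T_G(D\mid X_{-i})}{P_G(D\mid X)}.
\end{equation}
\end{theorem}
\begin{proof}
The event $\{D\ge d\}$ is the disjoint union of $\{D-W_i\ge d\}$ and $\{W_i=1,D=d\}$. Because $f$ is independent of the roster, the first of these has probability $T_G(d\mid X_{-i})$.
\end{proof}

The right side of Eq.~\ref{eq:robbins} involves only totals. On its face, though, it is too fragile to use. It compares precincts that differ by a single voter, and it divides by a probability that is typically of order $1/N$ in precincts of size $N$. An error in $T_G$ could therefore be multiplied by $N$. The next section shows that this does not happen when the fitted distribution comes from a model of the same form.

\section{Fitting the totals recovers the posterior}

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Fix $N\ge2$ and $1\le\nu\le N$. We say that rosters follow an \emph{$(N,\nu)$ design} if there is a random vector $\mu\in[0,1]^{\cX}$ with $\sum_x\mu(x)\le1$ such that, given $\mu$, the counts $n_x$ are independent negative binomial variables with
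\[
\E(n_x\mid\mu)=N\mu(x),\qquad \Var(n_x\mid\mu)=\frac N\nu\cdot N\mu(x).
\]
When $\nu=N$ the counts are Poisson. The distribution of $\mu$ is unrestricted. We call the design \emph{basic} if $\mu$ is a fixed probability vector.

In a basic design, the composition given the size is Dirichlet-multinomial (multinomial if $\nu=N$), and group shares vary across precincts on the scale $\nu^{-1/2}$. Thus $\nu=N$ describes random mixing, while bounded $\nu$ describes strong residential segregation.

A recalibration rule $\hat p$ assigns a number $\hat p_i(X,D)\in[0,1]$ to each voter. We measure its error on a new precinct generated under $G$ by
\[
\Err(\hat p;G)=\frac1N\,\E\sum_{i=1}^n\bigl|\hat p_i-p_i^G\bigr|\le1.
\]
Because absolute values are taken voter by voter, $N\cdot\Err$ bounds the mean error in the posterior vote count of any subgroup. Also, $\Err$ bounds the excess Brier score $N^{-1}\E\sum_i(\hat p_i-p_i^G)^2$.

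Finally, for two distributions $G$ and $H$ of support functions, we define two measures of disagreement about totals:
\begin{align*}
\Delta_0(G,H)&=\E\sum_d\bigl|P_G(d\mid X)-P_H(d\mid X)\bigr|,\\
\Delta_1(G,H)&=\inf_{u:\mathbb Z\to[-1,1]}\ \frac1N\,\E\sum_d\bigl|T_G(d\mid X)-T_H(d\mid X)-u(d)\bigr|.
\end{align*}
The first is twice the total variation distance between the two laws of $(X,D)$. The second is at most the mean Wasserstein distance between the two conditional laws of $D/N$, and it ignores any discrepancy that does not vary with the roster.

\subsection{Main Results}

\begin{theorem}\label{thm:stability}
Consider any $(N,\nu)$ design and any two distributions $G,H$ on $[0,1]^{\cX}$. For $0<\delta\le1/2$ and $L=\log(N/\delta)$,
\begin{equation}\label{eq:stab}
\Err(p^H;G)\le C\left(L^3\Delta_0(G,H)+L^2\sqrt\nu\,\Delta_1(G,H)+\delta\right).
\end{equation}
In particular,
\begin{equation}\label{eq:stab2}
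\Err(p^H;G)\le C\left(L^3\sqrt\nu\,\Delta_0(G,H)+\delta\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stability}.
\end{proof}

The working model $H$ need not be close to $G$. If it predicts the totals well, its individual-level updates are accurate. In a segregated electorate, the factor $N$ suggested by Eq.~\ref{eq:robbins} is replaced by a power of a logarithm. The factor $\sqrt\nu$ in Eq.~\ref{eq:stab2} is necessary up to logarithms, as we show at the end of Appendix~\ref{app:lower}.

Now suppose the analyst observes $J\ge2$ independent precincts, and knows only that $G$ is supported on a class $\cF$ of support functions. We say that $\cF$ has \emph{complexity at most $K$}, where $K\ge1$, if there is a subset $\cF_0\subset\cF$ with $|\cF_0|\le e^K$ such that every $f\in\cF$ is within $1/(NJ^2)$ of $\cF_0$ in the supremum norm. This limits the forms that one precinct's swing can take, but not the distribution of swings across precincts.

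Let $V$ and $\tau\ge\nu^{-1/2}$ be numbers such that
\[
\E\sum_d\sup_{f\in\cF}P_f(d\mid X)\le V,\qquad
\Var\Bigl(\sum_ig(x_i)\Bigr)\le\tau^2N^2\quad\text{for all }g:\cX\to[0,1].
\]
One can always take $V=N+1$ and $\tau^2=2$. In a basic design one can take $\tau^2=1/\nu$.

Our estimator makes one pass through the data. Set
\[
I=\lfloor J/2\rfloor,\qquad \beta=\min\left\{\frac18,\ \sqrt{\frac{K}{I(V+\tau^2\nu^2)}}\right\},
\]
and let $G_1$ be uniform on $\cF_0$. Form $I$ disjoint pairs of precincts. Step $t$ uses the data $(X_t,D_t)$ of the first member of pair $t$ and the roster $X_t'$ of the second. For $f\in\cF_0$, compute
\[
s_t(f)=\frac\nu N\sum_d\bigl(T_f(d\mid X_t)-T_f(d\mid X_t')\bigr)\bigl(\one\{D_t\ge d\}-T_{G_t}(d\mid X_t)\bigr),
\]
and let $\bar s_t(f)$ be $s_t(f)$ clipped to $[-1/(8\beta),1/(8\beta)]$. Then update
\begin{equation}\label{eq:update}
\begin{aligned}
G_{t+1}(f)&=G_t(f)\bigl(1+\beta r_t(f)\bigr),\\
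r_t(f)&=\frac{P_f(D_t\mid X_t)}{P_{G_t}(D_t\mid X_t)}-1+\bar s_t(f)-\sum_gG_t(g)\bar s_t(g),
\end{aligned}
\end{equation}
reading $0/0$ as $1$. Since $\beta r_t\ge-3/8$ and $\sum_fG_t(f)r_t(f)=0$, each $G_t$ is a probability vector with positive entries. The output is $\hat G=I^{-1}\sum_{t=1}^IG_t$, and the recalibrated scores are $p_i^{\hat G}$.

Without the terms $\bar s_t$, Eq.~\ref{eq:update} is the recursion of \citet{newton2002} with a constant step, analyzed as Soft-Bayes by \citet{orseau2017}. That part controls $\Delta_0$. The added terms are a centered gradient of the ranked probability score \citep{epstein1969}, and they control $\Delta_1$.

\begin{theorem}\label{thm:upper}
Consider any $(N,\nu)$ design and any class $\cF$ of complexity at most $K$. For every distribution $G$ on $\cF$,
\[
\E\,\Err(p^{\hat G};G)\le C\log^3(NJ)\left(\frac{K(V+\tau^2\nu^2)}{J}\right)^{1/4}.
\]
If the members of $\cF$ take values in $[\gamma,1-\gamma]$ for some $\gamma>0$, one can take $V=C\sqrt{N/\gamma}$. If the design is also basic, this choice and $\tau^2=1/\nu$ give
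\[
\E\,\Err(p^{\hat G};G)\le C\gamma^{-1/8}\log^3(NJ)\left(\frac{K(\sqrt N+\nu)}{J}\right)^{1/4}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The last bound has the right dependence on all four parameters.

\begin{theorem}\label{thm:lower}
Let $N\ge C$, $1\le\nu\le N$, $J\ge2$ and $K\ge C\log(NJ)$. There are a set of types, a basic $(N,\nu)$ design, and a class $\cF$ of complexity at most $K$ with values in $[0.1,0.9]$, such that every rule $\hat p$ learned from $J$ precincts satisfies
\[
\sup_{G\text{ on }\cF}\E\,\Err(\hat p;G)\ge c\min\left\{1,\left(\frac{K(\sqrt N+\nu)}{J}\right)^{1/4}\right\}.
\]
This holds even if the design and the class are known.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In the setting of Theorem~\ref{thm:lower}, reaching a small error $\varepsilon$ for every such class therefore takes $K(\sqrt N+\nu)/\varepsilon^4$ precincts, up to logarithms. Each term has a simple reading. A total ranges over about $N$ values and carries sampling noise of order $\sqrt N$, so there are about $\sqrt N$ distinguishable outcomes, and each may call for a different update. The term $\nu$ is the usual price of ecological regression when group shares vary by only $\nu^{-1/2}$. Segregation improves the rate until $\nu$ falls to $\sqrt N$, and has no further effect beyond that point.

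\section{Examples}

\paragraph{Checking the logit shift.} Let $\mathcal H$ be the set of all distributions on the family $\{f_\alpha:\alpha>0\}$ in Eq.~\ref{eq:shift}. These are the models in which each precinct has a random uniform swing on the logit scale. Set $\tilde p_i=D/n$ when $D\in\{0,n\}$.

\begin{corollary}\label{cor:shift}
For any $(N,\nu)$ design, any $G$, and any $0<\delta\le1/2$,
\[
\Err(\tilde p;G)\le C\left(\log^3(N/\delta)\sqrt\nu\,\inf_{H\in\mathcal H}\Delta_0(G,H)+\delta\right)+\frac2N.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:shift}.
\end{proof}

This guarantee does not assume that the scores are correct or that the votes are independent. Its right side depends only on the law of the observed data. Within our model, the logit shift cannot fail at the individual level unless every random uniform swing misfits the totals.

\paragraph{Subgroup swings.} Let $z(x)\in[-1,1]^r$ collect an intercept and voter features such as race and education. Suppose each precinct has
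\[
\logit f(x)=\logit p(x)+\theta^\top z(x),
\]
where $\theta$ has an arbitrary distribution on a fixed $\ell^1$ ball and the scores are bounded away from $0$ and $1$. A grid in $\theta$ gives $K=\mathcal O(r\log(rNJ))$. In a basic design, the error is then $(r(\sqrt N+\nu)/J)^{1/4}$ up to logarithms. Although the unknown is an arbitrary $r$-dimensional distribution, the number of precincts needed is nearly linear in $r$. Unlike the logit shift, the learned update can change the ranking of voters within a precinct.

\paragraph{Classical ecological inference.} Let $\cX$ consist of $r$ groups, whose support rates have any joint distribution on $[0,1]^r$. This is the random coefficient model of \citet{king1997} with binomial sampling added and truncated normality removed. Here $K=\mathcal O(r\log(NJ))$. In a basic design, the posterior means of the cells of a precinct's table, divided by $N$, are recovered with error $(rN/J)^{1/4}$ up to logarithms. If the rates are bounded away from $0$ and $1$, then $N$ improves to $\sqrt N+\nu$.

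\section{Discussion}

Viewing recalibration as a posterior update leaves open where the prior should come from. Under our assumptions, the totals supply all that is needed of it. An analyst can fit a flexible model of swings to the returns and use its posterior, knowing that good aggregate fit implies accurate individual-level updates. To recalibrate the observed precincts themselves, she can split them in two and fit on each half in turn.

The results have limits. The most important is the independence of $f$ and $X$, which rules out contextual effects other than those recorded in the types. It includes independence from precinct size, and our designs let size vary, so precincts of exactly equal size are not covered. The target is the posterior probability of a vote, and the vote itself remains uncertain. The lower bound is a worst case over classes of a given complexity, so particular classes may be easier. Finally, the estimator uses $N$, $\nu$, $V$ and $\tau$, and its running time is proportional to $|\cF_0|$, which is exponential in the number of swing parameters. We have not optimized constants or logarithms, and we have not evaluated the method numerically. Theorem~\ref{thm:stability} applies however $H$ is obtained, so it also covers faster fitting methods.

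\appendix

\section{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

Put $a=\nu/N$, $b=N/\nu-1$ and $q=1-a=ab$. Note that $0\le b\le N$. Given $\mu$, the counts have generating functions
\[
\E(1+w)^{n_x}=(1-bw)^{-N\mu(x)/b}.
\]
Here and below, the case $b=0$ is read as a limit. Take $w=1/(2N)$ and use $-\log(1-y)\le2y$ on $[0,1/2]$. This gives $\E e^{n/(3N)}\le e$, and therefore
\begin{equation}\label{eq:tail}
\E\bigl[n^k\one\{n>yN\}\bigr]\le CN^ke^{-y/6}\qquad(k=1,2;\ y\ge0).
\end{equation}

Write $U(d\mid X)=T_G(d\mid X)-T_H(d\mid X)$. It is bounded by $1$ in absolute value and vanishes unless $1\le d\le n$. For a function $\varphi$ of the roster, write $\nabla_i\varphi=\varphi(X)-\varphi(X_{-i})$. By Theorem~\ref{thm:identity}, $A_{G,i}-A_{H,i}=\nabla_iU$, so our task is to bound $\nabla_iU$.

\subsection{A Bernstein-type inequality}

The key fact is that a component of $U$ that varies slowly in $d$ must also vary slowly with the roster. For $\kappa:\mathbb Z\to\mathbb R$, let $\hat\kappa(\theta)=\sum_d\kappa(d)e^{\ii d\theta}$, and let $*$ denote convolution in $d$.

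\begin{lemma}\label{lem:bernstein}
Let $0<\xi\le\pi$. Suppose that $\sum_d|\kappa(d)|\le2$ and that $\hat\kappa(\theta)=0$ for $\xi<|\theta|\le\pi$. Fix $d\in\mathbb Z$ and $u\in[-1,1]$, and put $\varphi(X)=(\kappa*U)(d\mid X)-u$. Then for every integer $m\ge1$,
\[
\frac1N\,\E\sum_i|\nabla_i\varphi|\le Cm^2\left(\xi+\frac{\sqrt\nu}{N}\right)\bigl(\E|\varphi|+2^{-m}\bigr).
\]
\end{lemma}

The proof borrows two devices. One is Markov's polynomial inequality applied along a semigroup \citep[see][]{ei2020}. The other bounds a gradient through a nonlinear function of $\varphi$, as in \citet{stein1970}.

\begin{proof}
The inequality is preserved by averaging over $\mu$, so we take $\mu$ fixed. Norms refer to the law of $X$. Note that $|\varphi|\le3$.

Consider the Markov chain on rosters in which each voter leaves at rate $1$ and a voter of type $x$ arrives at rate $\nu\mu(x)+qn_x$. Since
\[
(k+1)\,\p(n_x=k+1)=(\nu\mu(x)+qk)\,\p(n_x=k),
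\]
the chain is reversible for the design. Its semigroup $e^{-t\cL}$ is a contraction on $L^1$, and $\cL$ is self-adjoint and nonnegative on $L^2$. The total jump rate is at most $N+2n$, which lies in $L^2$. Hence bounded functions belong to the domain of $\cL$, and for bounded real $\psi$,
\begin{equation}\label{eq:dirichlet}
\E[\psi\,\cL\varphi]=\E\sum_i\nabla_i\psi\,\nabla_i\varphi.
\end{equation}

\emph{Step 1: the spectrum of $\varphi$.} Put $s=1/(4N\xi^2+4a)$. For $\psi\in L^2$ with spectral measure $\sigma_\psi$ under $\cL$, define a seminorm by
\[
[\psi]^2=\int(e^{s\lambda}-1)\,\sigma_\psi(d\lambda).
\]
It vanishes on constants. We claim that $[\varphi]\le C$.

The counts evolve as independent linear birth--death processes with immigration. Their transition generating function \citep{kendall1949}, which can be checked from the backward equation, is
\[
\E\bigl[(1+w)^{n_x(t)}\mid n_x(0)\bigr]=\left(1+\frac{we^{-at}}{1-bw(1-e^{-at})}\right)^{n_x(0)}\bigl(1-bw(1-e^{-at})\bigr)^{-N\mu(x)/b}.
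\]
In stationarity it follows that, for $|1+v|\le1$ and $|1+w|\le1$,
\begin{equation}\label{eq:twotime}
\E\bigl[(1+v)^{n_x(0)}(1+w)^{n_x(t)}\bigr]=\bigl[(1-bv)(1-bw)-b(1+b)e^{-at}vw\bigr]^{-N\mu(x)/b}.
\end{equation}

Fix $f$ and $|\theta|\le\xi$. Let $v_x=(e^{\ii\theta}-1)f(x)$, so that $|v_x|\le|\theta|$ and $|1+v_x|\le1$. The characteristic function of $P_f(\cdot\mid X)$ is $\chi_{\theta,f}(X)=\prod_x(1+v_x)^{n_x}$. Let $\sigma$ be its spectral measure, which has total mass $|\sigma|\le1$. Set
\[
B_x=|1-bv_x|^2-b(1+b)|v_x|^2=1+b\bigl(1-|1+v_x|^2\bigr)\ge1.
\]
Taking $v=v_x$ and $w=\bar v_x$ in Eq.~\ref{eq:twotime} gives, for $t\ge0$,
\begin{equation}\label{eq:laplace}
\int e^{-t\lambda}\sigma(d\lambda)=\prod_x\bigl[B_x+b(1+b)(1-e^{-at})|v_x|^2\bigr]^{-N\mu(x)/b}.
\end{equation}
Because $as\le1/4$ and $1+b=1/a$, we have
\[
b(1+b)(e^{as}-1)|v_x|^2\le2bs\theta^2\le\tfrac12.
\]
The right side of Eq.~\ref{eq:laplace} is therefore analytic near every real $t\ge-s$. The Laplace transform of a positive measure is singular at its abscissa of convergence \citep[Chapter~II]{widder1941}, so Eq.~\ref{eq:laplace} remains valid at $t=-s$. Comparing with $t=0$ yields
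\[
\int e^{s\lambda}\sigma(d\lambda)\le|\sigma|\,(1-2bs\theta^2)^{-N/b}\le|\sigma|\,e^{4Ns\theta^2}\le|\sigma|\,e^{\theta^2/\xi^2}.
\]
Thus $[\chi_{\theta,f}]\le\sqrt2\,|\theta|/\xi$.

Summing a geometric series and inverting the Fourier transform, we find
\[
\varphi+u=\frac1{2\pi}\int_{-\xi}^{\xi}\int\hat\kappa(\theta)\,e^{\ii(1-d)\theta}\,\frac{\chi_{\theta,f}-1}{e^{\ii\theta}-1}\,(G-H)(df)\,d\theta.
\]
The fraction is bounded by $n$, so the integral converges in $L^2$. Its seminorm is at most $C/\xi$, since $|e^{\ii\theta}-1|\ge2|\theta|/\pi$. Minkowski's inequality gives $[\varphi]\le C$, as claimed.

\emph{Step 2: an $L^1$ bound on $\cL\varphi$.} For $k\ge1$ we have $(s\lambda)^{2k}\le(2k)!\,(e^{s\lambda}-1)$ and $(2k)!\le4^k(k!)^2$. Hence $\|\cL^k\varphi\|_2\le C\,k!\,(2/s)^k$. By the spectral theorem, for $0\le t\le s/4$,
\[
\Bigl\|e^{-t\cL}\varphi-\sum_{k=0}^m\frac{(-t\cL)^k\varphi}{k!}\Bigr\|_2\le\frac{t^{m+1}\|\cL^{m+1}\varphi\|_2}{(m+1)!}\le C2^{-m}.
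\]
Put $Z=\|\varphi\|_1+2^{-m}$. Since $\|e^{-t\cL}\varphi\|_1\le\|\varphi\|_1$, the real polynomial
\[
t\longmapsto\E\Bigl[\operatorname{sign}(\cL\varphi)\sum_{k=0}^m\frac{(-t\cL)^k\varphi}{k!}\Bigr]
\]
is bounded in absolute value by $CZ$ on $[0,s/4]$. Its derivative at $0$ is $-\|\cL\varphi\|_1$. Markov's inequality states that a polynomial of degree at most $m$ that is bounded by $1$ on an interval of length $l$ has derivative bounded by $2m^2/l$ there. Therefore
\begin{equation}\label{eq:generator}
\|\cL\varphi\|_1\le Cm^2Z/s.
\end{equation}

\emph{Step 3: from $\cL\varphi$ to the differences.} Let $g(y)=\operatorname{arsinh}(2^my)$. Since $g'(y)\ge1/(2^{-m}+|y|)$, all real $y,y'$ satisfy
\[
(y-y')^2\le(y-y')\bigl(g(y)-g(y')\bigr)\bigl(2^{-m}+|y|+|y'|\bigr).
\]
By Cauchy--Schwarz and Eq.~\ref{eq:dirichlet},
\[
\Bigl(\E\sum_i|\nabla_i\varphi|\Bigr)^2\le\E\bigl[g(\varphi)\,\cL\varphi\bigr]\cdot\E\sum_i\bigl(2^{-m}+|\varphi(X)|+|\varphi(X_{-i})|\bigr).
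\]
As $|g(\varphi)|\le Cm$, Eq.~\ref{eq:generator} bounds the first factor by $Cm^3Z/s$. Reversibility gives $\E\sum_i|\varphi(X_{-i})|\le\E[(\nu+qn)|\varphi|]$. The second factor is thus at most $N2^{-m}+\E[(N+2n)|\varphi|]$. Splitting at $n=6mN$ and using Eq.~\ref{eq:tail} bounds this by $CmNZ$. The lemma follows because $1/(sN)=4(\xi^2+\nu/N^2)$.
\end{proof}

\subsection{Summing over frequencies}

Let $m=\lceil2L\rceil$ and $R=\lceil6mN\rceil$. Since $A_{H,i}=p_i^HP_H$ and $0\le p_i^H\le1$,
\[
P_G\,|p_i^H-p_i^G|=|p_i^HP_G-A_{G,i}|\le|P_G-P_H|+|\nabla_iU|.
\]
Rosters with $n>R$ contribute at most $Ce^{-m}$ to the error, by Eq.~\ref{eq:tail}. Hence
\begin{equation}\label{eq:reduce}
\Err(p^H;G)\le Cm\Delta_0+Ce^{-m}+\sum_{d=1}^R\frac1N\,\E\sum_i|\nabla_iU(d\mid\cdot)|.
\end{equation}

Let $\xi_k=\pi2^{-k}$, and let $k_*$ be the least $k$ with $\xi_k\le\sqrt\nu/N$. Then $1\le k_*\le CL$. Let $\kappa_0$ be the point mass at $0$. For $k\ge1$, let $\kappa_k$ be the probability distribution on $\mathbb Z$ proportional to $(\sin y/y)^4$ at $y=\xi_kd/4$. By Poisson summation, $\hat\kappa_k$ vanishes for $\xi_k<|\theta|\le\pi$. The normalizing sum is at least $c/\xi_k$ and $(\sin y/y)^4\le\min(1,y^{-4})$, so $\sum_d|d|\kappa_k(d)\le C/\xi_k$. Decompose
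\[
U=\kappa_{k_*}*U+\sum_{k=0}^{k_*-1}(\kappa_k-\kappa_{k+1})*U.
\]

Since $U(d\mid X)-U(d+1\mid X)=P_G(d\mid X)-P_H(d\mid X)$, the first-moment bound gives
\[
\E\sum_d\bigl|\bigl((\kappa_k-\kappa_{k+1})*U\bigr)(d\mid X)\bigr|\le C\Delta_0/\xi_k.
\]
For $k<k_*$, apply Lemma~\ref{lem:bernstein} with $\xi=\xi_k>\sqrt\nu/N$ and $u=0$, and sum over $1\le d\le R$. The factors $\xi_k$ cancel, so the $k$th piece contributes at most $Cm^2(\Delta_0+R2^{-m})$ to Eq.~\ref{eq:reduce}.

For the piece $\kappa_{k_*}*U$, take any $u:\mathbb Z\to[-1,1]$ and apply the lemma at each $d$ with the constant $(\kappa_{k_*}*u)(d)$. Convolution with a probability distribution does not increase the $\ell^1$ norm. Taking the infimum over $u$, this piece contributes at most $Cm^2(\sqrt\nu\,\Delta_1+R2^{-m})$.

The remainders sum to at most $CNm^42^{-m}\le CNe^{-m/2}\le C\delta$. This proves Eq.~\ref{eq:stab}. Finally, choosing $u=0$ and using Eq.~\ref{eq:tail} gives $\Delta_1\le(R/N)\Delta_0+Ce^{-m}$. Since $L^2\sqrt\nu\,e^{-m}\le C\delta$, Eq.~\ref{eq:stab2} follows. \qed

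\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $B=V+\tau^2\nu^2$, and note that $V\ge1$. If $\beta=1/8$, the claim follows from $\Err\le1$. So assume $\beta=\sqrt{K/(IB)}$. We first treat $G$ supported on $\cF_0$, using the potential argument of \citet{cms2007}.

Since $G_{I+1}(f)/G_1(f)\le e^K$ for each $f$,
\begin{equation}\label{eq:potential}
\sum_{t=1}^I\sum_fG(f)\log\bigl(1+\beta r_t(f)\bigr)\le K.
\end{equation}
Fix $t$ and condition on the earlier steps. Abbreviate $P=P_G(\cdot\mid X_t)$, $P'=P_{G_t}(\cdot\mid X_t)$ and $U_t=T_G-T_{G_t}$. Define
\[
\rho(f)=\frac{P_f(D_t\mid X_t)}{\max\{P'(D_t),P(D_t)/3\}}-1,\qquad
\zeta(f)=\bar s_t(f)-\sum_gG_t(g)\bar s_t(g).
\]
Then $r_t\ge\rho+\zeta$ and $\beta(\rho+\zeta)\ge-3/8$. As $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
\begin{equation}\label{eq:onestep}
\log(1+\beta r_t)\ge\beta(\rho+\zeta)-2\beta^2(\rho^2+\zeta^2).
\end{equation}

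\emph{The likelihood terms.} We have $\sum_fG(f)\rho(f)=\min\{P/P',3\}(D_t)-1$. Both $P$ and $P'$ sum to one, so its expectation given $X_t$ is
\[
\sum_d\bigl(P\min\{P/P',3\}-2P+P'\bigr)\ge\sum_d\frac{(P-P')^2}{P+P'}\ge\frac12\Bigl(\sum_d|P-P'|\Bigr)^2.
\]
The sums run over $d$ with $P'(d)>0$, which includes every $d$ with $P(d)>0$. The first inequality holds because the summand equals $(P-P')^2/P'$ if $P\le3P'$, and $P+P'$ otherwise. The second is Cauchy--Schwarz. By Jensen's inequality,
\[
\E\sum_fG(f)\rho(f)\ge\tfrac12\Delta_0(G,G_t)^2.
\]
Moreover, $\sum_fG(f)\rho(f)^2\le1+9\max_fP_f(D_t\mid X_t)/P(D_t)$, which has expectation at most $10V$.

\emph{The ranked probability terms.} Fix $f$, and let $S$ and $S'$ be totals generated independently from $f$ on the rosters $X_t$ and $X_t'$. Then
\[
\sum_d|T_f(d\mid X_t)-T_f(d\mid X_t')|\le\E\bigl(|S-S'|\,\big|\,X_t,X_t'\bigr).
\]
Since $\Var S\le\tau^2N^2+N/4$ and $\tau^2\ge1/N$, it follows that
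\[
\E s_t(f)^2\le2(\nu/N)^2\Var S\le3\tau^2\nu^2.
\]
Hence $\E\zeta(f)^2\le12\tau^2\nu^2$. Next, taking the expectation over $D_t$ first,
\begin{align*}
\E\sum_f\bigl(G(f)-G_t(f)\bigr)s_t(f)&=\frac\nu N\sum_d\E\bigl[\bigl(U_t(d\mid X_t)-U_t(d\mid X_t')\bigr)U_t(d\mid X_t)\bigr]\\
&=\frac\nu N\sum_d\Var U_t(d\mid X).
\end{align*}
Clipping changes $s_t$ by at most $2\beta s_t^2$, so
\[
\E\sum_fG(f)\zeta(f)\ge\frac\nu N\sum_d\Var U_t(d\mid X)-12\beta\tau^2\nu^2.
\]

\emph{Combining the bounds.} Define
\[
\Psi(H)=\tfrac12\Delta_0(G,H)^2+\frac\nu N\sum_d\Var\bigl(T_G(d\mid X)-T_H(d\mid X)\bigr).
\]
Eqs.~\ref{eq:potential} and~\ref{eq:onestep} now give $\sum_t\E\Psi(G_t)\le K/\beta+C\beta IB$. Since $\Psi$ is convex,
\[
\E\Psi(\hat G)\le C\sqrt{KB/J}.
\]

Take $\delta=1/J$, with $L$, $m$ and $R$ as in Appendix~\ref{app:stability}. In the definition of $\Delta_1(G,H)$, let $u(d)$ be the mean of $T_G(d\mid X)-T_H(d\mid X)$ for $1\le d\le R$, and $0$ otherwise. Cauchy--Schwarz and Eq.~\ref{eq:tail} give
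\[
\sqrt\nu\,\Delta_1(G,H)\le\sqrt{(R/N)\Psi(H)}+C\sqrt\nu\,e^{-m}.
\]
By Theorem~\ref{thm:stability}, $\Err(p^H;G)\le CL^3\sqrt{\Psi(H)}+C/J$ for every $H$. Setting $H=\hat G$ and applying Jensen's inequality proves the bound when $G$ is supported on $\cF_0$.

\emph{General $G$.} Let $G^\circ$ be the image of $G$ under rounding to a nearest element of $\cF_0$. The votes under $G$ and $G^\circ$ can be coupled so that, given a roster, some vote differs with probability at most $n/(NJ^2)$. The two laws of the sample are then within $1/J$ in total variation. Also, for any fixed rule,
\[
\Err(\hat p;G)=\frac1N\,\E\sum_i\sum_d|\hat p_iP_G-A_{G,i}|,
\]
and this changes by at most $4\E n^2/(NJ)^2\le C/J^2$ when $G$ is replaced by $G^\circ$. Since $\Err\le1$, the expected error changes by at most $C/J$, which is absorbed in the bound.

\emph{The value of $V$.} We have $|1+(e^{\ii\theta}-1)y|^2=1-4y(1-y)\sin^2(\theta/2)$. If $\gamma\le f\le1-\gamma$ and $n\ge1$, Fourier inversion therefore gives
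\begin{equation}\label{eq:maxpmf}
\max_dP_f(d\mid X)\le C/\sqrt{\gamma n}.
\end{equation}
Summing over $0\le d\le n$ and using $\E\sqrt n\le\sqrt N$ shows that $V=C\sqrt{N/\gamma}$ is admissible. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct many distributions whose totals are hard to tell apart but whose posteriors are well separated.

\subsection{The construction}

Let $\ell=\lfloor e^{K/2}\rfloor$, and let $M\le CNJ$ be a positive integer chosen below. A type is an array of $M\ell$ binary attributes, $\cX=\{-1,1\}^{M\times\ell}$, and $\mu$ is uniform. The class $\cF$ consists of the constant functions with values in $[0.1,0.9]$ and the functions
\[
f_{t,j,k}(x)=t+x_{jk}/20,\qquad t\in[0.45,0.55],\quad 1\le j\le M,\quad 1\le k\le\ell.
\]
A grid in $t$ gives a suitable $\cF_0$ of size at most $(M\ell+1)(NJ^2+1)$. This is at most $e^K$ because $K\ge C\log(NJ)$.

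Let $G_0$ draw a constant uniformly from $[0.1,0.9]$. Let $G_{jk}$ be the law of $f_{t,j,k}$ when $t\sim\pi_j$. For $\omega\in\{1,\dots,\ell\}^M$, put
\[
G_\omega=(1-\eta)G_0+\frac\eta M\sum_{j=1}^MG_{j\omega_j},
\]
where $\eta\le1/2$ is a small absolute constant. Constants below do not depend on $\eta$ until we fix it. We abbreviate the corresponding laws of the total by $P_0$, $P_{jk}$ and $P_\omega$. There are two choices of $\pi_j$, each with an associated number $h$:
\begin{itemize}
\item \emph{Case A.} Here $M\ge\sqrt N$, $\pi_j$ is the point mass at $0.45+j/(10M)$, and $h=N^{-1/2}$.
\item \emph{Case B.} Every $\pi_j$ has the same fixed smooth density, compactly supported in $(0.45,0.55)$, and $h=1/N$.
\end{itemize}
In both cases, set $\varepsilon=\sqrt{Nh/M}\le1$.

The roster can be generated in clusters. For each $l\ge1$, independently draw a Poisson number of clusters of size $l$, with mean $\nu q^{l-1}/l$, where $q=1-\nu/N$. Then give each cluster an independent type from $\mu$. Comparing generating functions shows that this is the basic design. If $S_2$ is the sum of the squared cluster sizes, then
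\begin{equation}\label{eq:clusters}
\E S_2=\Var n=N^2/\nu,\qquad \E(n^2-S_2)=N^2.
\end{equation}
Write $\E'$ and $\Var'$ for moments given the cluster sizes. Under this conditioning, all attributes of all clusters are independent fair signs. In particular, the random functions $P_{jk}(\cdot\mid X)$ are independent, and their law does not depend on $k$.

We need three elementary estimates, valid for $n\ge1$. First, a sum $S$ of $n$ independent Bernoulli variables with means in $[0.4,0.6]$ satisfies
\begin{equation}\label{eq:local}
\p(S=d)\le Cn^{-1/2}\exp\bigl(-c(d-\E S)^2/n\bigr).
\end{equation}
To see this, split the sum into two halves. If $S=d$, one half deviates from its mean by at least $|d-\E S|/2$. Apply Hoeffding's inequality to that half and Eq.~\ref{eq:maxpmf} to the other.

Second, call $d$ \emph{central} if $0.1n\le d\le0.9n$. For central $d$ and $t\in[0.1,0.9]$ with $|t-d/n|\le0.4/\sqrt n$, the Binomial$(n,t)$ probability of $d$ is at least $c/\sqrt n$, by Stirling's formula. Integrating over $t$ gives
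\begin{equation}\label{eq:floor}
P_0(d)\ge c/n\qquad\text{for central }d.
\end{equation}

Third, suppose $0\le d<0.1n$. For $t\in[0.1,0.2]$, the Binomial$(n,t)$ probability of $d$ is at least that of $0$, so $P_0(d)\ge0.8^n/8$. Hoeffding's inequality gives $P_{jk}(d)^2\le e^{-0.36n}$. The upper tail is symmetric, and hence
\begin{equation}\label{eq:outer}
\sum_{0\le d\le n,\ d\text{ not central}}P_{jk}(d)^2/P_0(d)\le Ce^{-n/10}.
\end{equation}

\subsection{The totals are close}

Let $\KL(\omega,\omega')$ be the Kullback--Leibler divergence between the laws of $(X,D)$ under $G_\omega$ and $G_{\omega'}$. We show that
\begin{equation}\label{eq:kl}
\KL(\omega,\omega')\le\begin{cases}C\sqrt N/M&\text{in Case A},\\ C/(M\nu)&\text{in Case B}.\end{cases}
\end{equation}

Given the cluster sizes, $P_\omega(d)-P_{\omega'}(d)$ is a sum of independent centered terms. Thus
\begin{equation}\label{eq:varsum}
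\E'\bigl(P_\omega(d)-P_{\omega'}(d)\bigr)^2\le\frac{2\eta^2}{M^2}\sum_j\Var'P_{j1}(d).
\end{equation}
Bound the divergence by the $\chi^2$ divergence, and use $P_{\omega'}\ge P_0/2$ with Eqs.~\ref{eq:floor} and~\ref{eq:outer}. This gives
\begin{equation}\label{eq:chisq}
\KL(\omega,\omega')\le\frac C{M^2}\sum_j\E\Bigl[\one\{n\ge1\}\Bigl(n\sum_d\Var'P_{j1}(d)+e^{-n/10}\Bigr)\Bigr].
\end{equation}
In Case A, Eq.~\ref{eq:local} gives $\sum_dP_{j1}(d)^2\le Cn^{-1/2}$, and Eq.~\ref{eq:kl} follows.

In Case B, put $v=e^{\ii\theta}-1$. Flipping attribute $(j,1)$ of one voter changes the characteristic function of $P_{j1}$ by
\[
\pm\frac v{10}\int\Phi(t)\,\pi_j(dt),\qquad \Phi(t)=\prod_l\bigl(1+v\,y_l(t)\bigr),
\]
where $l$ runs over the other $n-1$ voters and each $y_l(t)$ is $t+1/20$ or $t-1/20$. We claim that the integral is at most $C(1+n|\theta|)^{-2}$ in modulus for $|\theta|\le\pi$. This is trivial if $n|\theta|\le4$. If $|\theta|\ge1/2$, it holds because $|\Phi|\le Ce^{-cn}$. In the remaining range, write
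\[
\Phi'=v\Lambda\Phi,\qquad \Lambda(t)=\sum_l\frac1{1+v\,y_l(t)}.
\]
There $|vy_l|\le0.3$, so $\operatorname{Re}\Lambda\ge cn$ and $|\Lambda'|+|\Lambda''|\le Cn$. Substituting $\Phi=\Phi'/(v\Lambda)$ and integrating by parts twice proves the claim.

By Parseval's identity, one flip changes $P_{j1}$ by at most $Cn^{-3/2}$ in $\ell^2$. Flipping a cluster of size $l$ therefore changes it by at most $Cln^{-3/2}$. The Efron--Stein inequality gives $\sum_d\Var'P_{j1}(d)\le CS_2/n^3$. Now $1/n\le S_2/n^2\le1$, and by Eq.~\ref{eq:clusters} and Chebyshev's inequality,
\[
\E\bigl[\one\{n\ge1\}S_2/n^2\bigr]\le4\E S_2/N^2+\p(n<N/2)\le8/\nu.
\]
Substituting in Eq.~\ref{eq:chisq} completes the proof of Eq.~\ref{eq:kl}.

\subsection{The posteriors are far apart}

Suppose $\omega$ and $\omega'$ differ in at least $M/2$ coordinates. We show that every rule $\hat p$ satisfies
\begin{equation}\label{eq:separation}
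\Err(\hat p;G_\omega)+\Err(\hat p;G_{\omega'})\ge c\varepsilon.
\end{equation}

The number of ordered pairs of voters in different clusters is $n^2-S_2$. By Eqs.~\ref{eq:tail} and~\ref{eq:clusters}, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:good}
\E\bigl[(n^2-S_2)\,\one\{N/2<n\le C_1N\}\bigr]\ge N^2/2.
\end{equation}
Fix cluster sizes with $N/2<n\le C_1N$, and fix voters $i$ and $i'$ in different clusters. For every $f$,
\[
A_{f,i}(d\mid X)-A_{f,i'}(d\mid X)=\bigl(f(x_i)-f(x_{i'})\bigr)P_f(d-1\mid X_{-i,-i'}).
\]
Constant functions contribute nothing to this difference. Under $G_\omega$ it therefore equals
\[
Y_\omega(d)=\frac\eta M\sum_jY_{j\omega_j}(d),\qquad
Y_{jk}(d)=\frac{(x_i)_{jk}-(x_{i'})_{jk}}{20}\,P_{jk}(d-1\mid X_{-i,-i'}).
\]
The $Y_{jk}$ are conditionally independent, with a law that does not depend on $k$. Write $\sum^\circ$ for a sum over central $d$. We have
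\begin{equation}\label{eq:facts}
|Y_{jk}(d)|+P_{jk}(d)\le Ch,\qquad
\sum_j\E'|Y_{j1}(d)|\le\frac{CM}N,\qquad
\sum\nolimits^\circ\Var'Y_{j1}(d)\ge ch.
\end{equation}

In Case B, the first two bounds follow by integrating Eq.~\ref{eq:local} against a bounded density. In Case A, the first is immediate from Eq.~\ref{eq:local}. For the second, the attribute signs have the same law for every $j$, so we may use one common sign pattern. The means of the $M$ distributions are then spaced $(n-2)/(10M)$ apart. Summing Eq.~\ref{eq:local} gives at most $CN^{-1/2}(1+M/\sqrt N)\le CM/N$.

For the third bound, $Y_{j1}$ vanishes when the two voters' signs agree, which has probability $1/2$. Hence $\Var'Y_{j1}(d)\ge\E'Y_{j1}(d)^2/2$. For $N\ge C$, Chebyshev's inequality shows that $P_{j1}(\cdot-1\mid X_{-i,-i'})$ puts mass at least $1/2$ on some set of at most $C/h$ central values. Its squared entries on that set sum to at least $ch$, which proves the bound.

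Let $Z(d)=\sum_j(Y_{j\omega_j}(d)-Y_{j\omega'_j}(d))$, a sum of independent symmetric terms. By Eq.~\ref{eq:facts} and $Nh\le M$,
\[
\sum\nolimits^\circ\E'Z^2\ge cMh,\qquad
\E'Z(d)^4\le C\Bigl(\frac{Mh}N\Bigr)^2+\frac{CMh^3}N\le C\Bigl(\frac{Mh}N\Bigr)^2.
\]
H\"older's inequality then gives
\begin{equation}\label{eq:main}
\sum\nolimits^\circ\E'|Y_\omega-Y_{\omega'}|\ge\frac\eta M\cdot\frac{\bigl(\sum^\circ\E'Z^2\bigr)^{3/2}}{\bigl(\sum^\circ\E'Z^4\bigr)^{1/2}}\ge c\eta\varepsilon.
\end{equation}

Next we pass from joint probabilities to posteriors. Put $g_\omega=p_i^{G_\omega}-p_{i'}^{G_\omega}=Y_\omega/P_\omega$. The triangle inequality gives
\begin{equation}\label{eq:ratio}
\min\{P_\omega,P_{\omega'}\}\,|g_\omega-g_{\omega'}|\ge|Y_\omega-Y_{\omega'}|-\bigl(|g_\omega|+|g_{\omega'}|\bigr)|P_\omega-P_{\omega'}|.
\end{equation}
By Eq.~\ref{eq:facts},
\[
\E'Y_\omega(d)^2\le C\eta^2\Bigl(\frac1{N^2}+\frac h{MN}\Bigr)\le\frac{C\eta^2}{N^2}.
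\]
Eq.~\ref{eq:floor} then yields $\sum^\circ\E'g_\omega^2\le C\eta^2N$, and likewise for $\omega'$. By Eqs.~\ref{eq:varsum} and~\ref{eq:facts}, $\sum_d\E'(P_\omega-P_{\omega'})^2\le C\eta^2h/M$. By Cauchy--Schwarz, the last term of Eq.~\ref{eq:ratio} contributes at most $C\eta^2\varepsilon$ under $\sum^\circ\E'$. We now fix $\eta$ small enough that Eq.~\ref{eq:main} is at least twice this amount, and obtain
\[
\sum\nolimits^\circ\E'\bigl[\min\{P_\omega,P_{\omega'}\}\,|g_\omega-g_{\omega'}|\bigr]\ge c\varepsilon.
\]

Finally, let $e_i=p_i^{G_\omega}-p_i^{G_{\omega'}}$, so that $g_\omega-g_{\omega'}=e_i-e_{i'}$. We have $\sum_i|e_i|\ge(2n)^{-1}\sum_{i,i'}|e_i-e_{i'}|$. Summing over pairs in different clusters and using Eq.~\ref{eq:good},
\[
\frac1N\,\E\sum_d\min\{P_\omega,P_{\omega'}\}\sum_i|e_i|\ge c\varepsilon.
\]
By the triangle inequality, the left side is at most the left side of Eq.~\ref{eq:separation}.

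\subsection{Conclusion}

Any $\omega$ has at most $2^M\ell^{M/2}$ vectors within Hamming distance $M/2$. A greedy choice therefore gives a set $\Omega$ with pairwise distances at least $M/2$ and
\[
\log|\Omega|\ge M\log(\sqrt\ell/2)\ge MK/8.
\]
By Fano's inequality \citep[Chapter~2]{tsybakov2009}, any procedure that guesses $\omega\in\Omega$ from $J$ precincts errs, for some $\omega$, with probability at least
\[
1-\frac{J\max_{\omega,\omega'}\KL(\omega,\omega')+\log2}{\log|\Omega|}.
\]
By Eq.~\ref{eq:kl}, this is at least $1/2$ if, for a large absolute constant $C_2$, we take
\[
M=\Bigl\lceil\max\bigl\{\sqrt N,\ C_2(J\sqrt N/K)^{1/2}\bigr\}\Bigr\rceil\ \text{ in Case A},\qquad
M=\Bigl\lceil C_2\bigl(J/(\nu K)\bigr)^{1/2}\Bigr\rceil\ \text{ in Case B}.
\]

Given a learned rule $\hat p$, guess the $\omega\in\Omega$ that minimizes $\Err(\hat p;G_\omega)$. By Eq.~\ref{eq:separation}, a wrong guess forces the error under the true $\omega$ to be at least $c\varepsilon$. The worst-case expected error is thus at least $c\varepsilon$. Our choices of $M$ give $\varepsilon\ge c\min\{1,(K\sqrt N/J)^{1/4}\}$ in Case A and $\varepsilon\ge c\min\{1,(K\nu/J)^{1/4}\}$ in Case B. Using Case A when $\sqrt N\ge\nu$, and Case B otherwise, proves the theorem. \qed

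\medskip

The same construction shows that the factor $\sqrt\nu$ in Eq.~\ref{eq:stab2} is needed. Take Case B with $M=1$ and $\omega\ne\omega'$. Eq.~\ref{eq:kl} and Pinsker's inequality give $\Delta_0(G_\omega,G_{\omega'})\le C/\sqrt\nu$, while Eq.~\ref{eq:separation} gives $\Err(p^{G_{\omega'}};G_\omega)\ge c$.

\section{Proof of Corollary~\ref{cor:shift}}\label{app:shift}

Under $f_\alpha$, the probability of a vector of votes is proportional to $\alpha^{-D}$ times its probability under the original scores. The law of the votes given $D$ is therefore free of $\alpha$, and $p_i^H=p_i^\star$ for every $H\in\mathcal H$. By Eq.~\ref{eq:stab2}, it suffices to show that $\sum_i|\tilde p_i-p_i^\star|\le2$.

The sum is zero if $D\in\{0,n\}$. Otherwise, let $P$ be the Poisson-Binomial distribution of the total under the original scores, and put
\[
\alpha_-=\frac{P(D+1)}{P(D)},\qquad \alpha_+=\frac{P(D)}{P(D-1)}.
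\]
Theorems 1 and 2 of \citet{ro2021} show that $\tilde p_i$ and $p_i^\star$ are each of the form $f_\alpha(x_i)$ for some $\alpha\in[\alpha_-,\alpha_+]$. Hence
\[
\sum_i|\tilde p_i-p_i^\star|\le\sum_if_{\alpha_-}(x_i)-\sum_if_{\alpha_+}(x_i).
\]
Under either $f_{\alpha_-}$ or $f_{\alpha_+}$, the total $D$ has the same probability as one of its neighbors, so it is a mode by log-concavity. Every mode of a Poisson-Binomial distribution lies within $1$ of its mean \citep{darroch1964}. Both sums on the right therefore lie in $[D-1,D+1]$. \qed

\end{document}
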